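# Near-Optimal Communication for Equilibrium Computation in Monotone Games with Nonlinear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiplayer federated learning, each player controls one block of an $n$-dimensional joint action and sees the other blocks only through broadcasts. When the game operator is $\mu$-strongly monotone and $L$-Lipschitz, standard methods transmit on the order of $nL/\mu$ numbers. In minimization, coordinate descent replaces $nL$ by a sum of coordinatewise constants. We establish the same improvement for unconstrained nonlinear monotone games. If $C_k$ is the Lipschitz constant of the operator along coordinate $k$, then $\widetilde O(\sum_k C_k/\mu)$ messages suffice, each holding only an index and a sign, and the number of rounds remains $\widetilde O(L/\mu)$. When every $C_k$ is $O(\mu)$, this lowers the communication bound from $\widetilde O(n^{3/2})$ to $\widetilde O(n)$. The method combines randomized triggering, Gaussian smoothing, and damping at all dyadic time scales. We also prove that, in high dimension, its message count is optimal up to logarithmic factors among first-order protocols with arbitrary encodings and a comparable number of rounds.

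## I. Introduction

Monotone games model learning problems in which several parties have distinct, interdependent objectives. Examples include convex–concave min–max training and multiplayer federated learning [1]–[4]. Each player can evaluate the gradient of its own cost, but this gradient depends on everyone's action. The players must therefore keep copies of one another's actions up to date. For a game of dimension $n$ and condition number $\kappa=L/\mu$, the extragradient method takes $\widetilde O(\kappa)$ rounds [5] and transmits $\widetilde O(n\kappa)$ numbers.

The constant $L$ measures the response of the operator to the worst joint movement of all coordinates. The response $C_k$ to coordinate $k$ alone can be $\sqrt n$ times smaller for every $k$ at once. Coordinate descent exploits such gaps in minimization [6]. For monotone operators, the lack of comparable guarantees is emphasized in [7], which obtains gains when the block constants are highly nonuniform. To our knowledge, it has remained open whether a general monotone game can be solved at a cost governed by the *average* of the $C_k$.

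Two approaches to saving communication leave this question unanswered. Local-update methods [1]–[3] reduce the number of synchronizations, but each synchronization carries the whole joint action. Compression [4], [8] shortens messages, but its standard analysis charges the compression error in Euclidean norm. If a random fraction $1/r$ of the coordinates is kept, the variance-reduced bounds of [8], [9] require $r$ times as many rounds, and the total stays at $n\kappa$.

We instead measure the compression error *in distribution, after smoothing*. A sparse unbiased step can have a Euclidean error far larger than the intended step. Once a small Gaussian perturbation is added, however, its Wasserstein error is only a small fraction of that step. Even small relative errors can destabilize the rotational dynamics of a game, so we also damp the iteration at every time scale.

The paper makes three contributions.

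- *Sparse triggered communication:* We give a protocol that uses $\widetilde O(\kappa)$ rounds and $\widetilde O(\sum_kC_k/\mu)$ short messages (Thm. IV.4). It needs no potential, separability, cocoercivity, or second-order smoothness. It extends to merely monotone games (Cor. IV.5).
- *Stability under relative errors:* We show that multiscale damping tolerates relative errors of order $1/\log^3(2\kappa)$ (Lemmas IV.2 and IV.3).
- *Matching lower bound:* We show that the message count is optimal up to logarithmic factors for first-order protocols in high dimension, under an explicit limit on the number of rounds (Thm. IV.6).

**Related works.** Intermittent communication in games is studied in [1], [2], and compressed increments are added in [4]. The closest complexity result is [3], which settles the communication complexity of saddle problems for gradient-span methods and improves the multiplayer bound. That work counts synchronizations, while we count short messages. Its bounds involve only cross-player constants, so they can be better than ours when a player's own curvature dominates. Coordinatewise, Frobenius, or trace bounds are known for linear systems [10], matrix games [11], and distributed minimization [12]. Those analyses use linearity or an objective function. The classical lower bound for convex minimization is $\Omega(n\log(1/\varepsilon))$ bits [13] and does not grow with the condition number.

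Several ingredients come from earlier work. Unbiased rounding is used as in [14], and randomized triggers that weight a channel by its effect on the operator appear in [15]. Our damping is a multiscale form of negative momentum [16]. Comparing a trajectory with its time shifts underlies Zames–Falb multipliers [17], and our dyadic telescoping is the one in Marchaud's inequality [18]. The stepwise Gaussian replacement follows [19]. The lower bound conditions a random matrix on adaptive queries, as in [20], and uses an inequality of Gil' for nilpotent matrices [21].

## II. Problem Formulation

Consider $K$ players. Player $i$ chooses $x_i\in\mathbb R^{n_i}$ to minimize a cost $f_i(x)$ that depends on the joint action $x\in\mathbb R^n$, where $n=\sum_in_i$. The game operator is $F=\operatorname{col}(F_1,\dots,F_K)$, with $F_i=\nabla_{x_i}f_i$.

**Assumption II.1.** The players know positive numbers $\mu,L,M,\omega_1,\dots,\omega_n$ with the following properties.

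(i) For all $x,y$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

(ii) $\|F(0)\|\le M$.

(iii) $\|\nabla F(x)\operatorname{diag}(\omega)\|_{\mathrm F}\le1$ for almost every $x$.

By (i), there is a unique Nash equilibrium $x^\star$, which is the zero of $F$. Condition (iii) is no restriction, since $\omega_k=1/(L\sqrt n)$ always satisfies it. Better weights are given in Prop. III.1. Define
$$\kappa=\frac L\mu,\qquad \Gamma=\Big(\sum_{k=1}^n\omega_k^{-2}\Big)^{1/2},\qquad \bar\kappa=\frac{\Gamma}{n\mu}.$$

A *first-order protocol* runs in synchronous rounds $t=0,\dots,T-1$, each with three steps.

1. A public point $p_t\in\mathbb R^n$ is computed from earlier messages and shared randomness.
2. Player $i$ evaluates $F_i(y,p_{t,-i})$ for as many values $y$ of its own block as it wishes.
3. Each player broadcasts any number of messages, possibly none. A message has $\lceil\log_22n\rceil$ bits and may be any randomized function of what its sender has seen.

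The output $\hat z$ is computed from the messages and shared randomness. The protocol is *$\varepsilon$-accurate* if $\mathbb E\|\hat z-x^\star\|^2\le\varepsilon^2$. Its cost is the expected number of messages. Silence is free, as is usual for triggered communication. Charging one bit for it would add at most $KT$ bits.

*Notation.* The Euclidean, operator, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_{\rm F}$. For a random vector, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Coordinate $k$ of $u_t$ is $u_{t,k}$. For a sequence $X$, we write $(D_jX)_t=X_t-X_{t-j}$. The notation $\widetilde O$ hides polylogarithmic factors.

## III. Triggered Communication with Multiscale Damping

Set
$$\Lambda=32+2\log_2\kappa,\quad \theta=2^{-14}\Lambda^{-3},\quad \eta=\frac\theta L,\quad a=\eta\mu,\quad \alpha=\frac a6,\quad q=e^{-\alpha}.$$
Let $m$ be the largest power of two with $am\le1$, and let $\mathcal J=\{1,2,4,\dots,m\}$. Then
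$$\tfrac12<am\le1,\qquad q^{-m}\le1.2,\qquad |\mathcal J|\le15+\log_2\kappa+3\log_2\Lambda\le\Lambda. \tag{1}$$
The smoothing matrix
$$S_t=M(q^t-q^{2t})\operatorname{diag}(\omega)$$
starts at zero, grows gradually, and then decays geometrically.

The players maintain a public profile $z_t$. Each also maintains its own block of a private sequence $w_t$. Initially $z_0=0$, and $w_t=0$ for $t\le0$. With independent shared vectors $\xi_t\sim\mathcal N(0,I)$, round $t$ computes
$$g_t=\eta F(z_t+S_t\xi_t),\qquad u_t=-g_t-\frac1\Lambda\sum_{j\in\mathcal J}\frac{w_t-w_{t-j}}{j}, \tag{2}$$
$$w_{t+1}=w_t+u_t,\qquad z_{t+1}=z_t+\hat u_t. \tag{3}$$
Each player obtains its block of $u_t$ from one gradient evaluation. The sum in (2) opposes the player's average motion over its last $1,2,4,\dots,m$ steps. Only $\hat u_t$, defined next, is transmitted. The output is $z_T$.

*Randomized triggering.* Let $\delta_{t,k}=\theta(S_{t+1})_{kk}$. The owner of coordinate $k$ broadcasts $\lfloor|u_{t,k}|/\delta_{t,k}\rfloor$ copies of the message $(k,\operatorname{sign}u_{t,k})$. It sends one more copy with probability equal to the fractional part of this ratio, independently across coordinates. Each copy contributes $\pm\delta_{t,k}$ to $\hat u_{t,k}$. Conditionally on the history before this rounding,
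$$\mathbb E\hat u_{t,k}=u_{t,k},\qquad |\hat u_{t,k}-u_{t,k}|\le\delta_{t,k},\qquad \operatorname{Var}\hat u_{t,k}\le\delta_{t,k}|u_{t,k}|, \tag{4}$$
and the expected number of copies is $|u_{t,k}|/\delta_{t,k}$.

*Choice of weights.* The weights decide how often each coordinate is refreshed. Two choices are useful.

**Proposition III.1.** Suppose Assumption II.1(i) holds.

(a) If $\|\nabla F\|_{\rm F}\le\Phi$ almost everywhere, then (iii) holds with weights for which $\Gamma=\sqrt n\,\Phi$.

(b) If $\|F(x+se_k)-F(x)\|\le C_k|s|$ for all $x,s,k$, then (iii) holds with weights for which $\Gamma=\sum_kC_k$.

(c) Any weights satisfying (iii) obey $\mu\|\omega\|\le1$, and hence $\bar\kappa\ge1$.

*Proof.* For (a), take $\omega_k=1/\Phi$. For (b), take $\omega_k^{-2}=C_k\sum_lC_l$ and note that column $k$ of $\nabla F$ has norm at most $C_k$. For (c), the diagonal entries of $\nabla F$ are at least $\mu$, and $\Gamma\|\omega\|\ge n$ by Cauchy–Schwarz. ∎

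Under (b), coordinate $k$ is refreshed at a rate proportional to $\sqrt{C_k}\,|u_{t,k}|$.

## IV. Communication Complexity Analysis

Let $\mathcal H_t$ be the history through the computation of $u_t$, before it is rounded. Put $g_t=u_t=0$ for $t<0$, so that the recursion for $w$ holds at all integer times. Define
$$\nu_t=\eta Mq^t,\qquad \beta_t=\|u_t\|_2+\|g_t\|_2+\nu_t/\theta\qquad(t\ge0),$$
and $\beta_t=0$ for $t<0$. These quantities are finite because $F$ is Lipschitz.

The first lemma shows that the smoothed public trajectory follows the private one up to a small relative error.

**Lemma IV.1.** Let $0\le\tau\le t$. On an extension of the probability space, there are standard Gaussian vectors $\zeta$ and $\zeta'$, independent of $\mathcal H_t$ and $\mathcal H_\tau$ respectively, such that
$$\big\|(z_t+S_t\zeta)-(z_\tau+S_\tau\zeta')-(w_t-w_\tau)\big\|_2\le2\theta\sum_{r=\tau}^{t-1}\beta_r.$$

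As a result, the pairs $(w_t,g_t)$ are almost strongly monotone and Lipschitz, although $g_t$ is not evaluated at $w_t$.

**Lemma IV.2.** Fix $h\in\mathcal J$ and set
$$d=D_hw,\qquad e=D_hg,\qquad A_t=\beta_t+\beta_{t-h},\qquad B_t=\sum_{r=t-h}^{t-1}\beta_r.$$
For every $t\ge0$,
$$\mathbb E\langle e_t,d_t\rangle\ge a\|d_t\|_2^2-4\theta B_t^2/h-8\theta A_tB_t, \tag{5}$$
$$\|e_t\|_2\le\min\{A_t,\ 2\theta B_t+4\theta A_t\}. \tag{6}$$

The damping absorbs the errors in (5) and (6) at all lags simultaneously.

**Lemma IV.3.** For every $T\ge0$,
$$\sum_{t=0}^Tq^{-2t}\beta_t^2\le(T+1)\,(2\eta M/\theta)^2.$$

Since $\beta_t$ controls both the residual and the transmission rate, this estimate yields the main result.

**Theorem IV.4 (Upper bound).** Suppose Assumption II.1 holds and $0<\varepsilon\le M/\mu$. Let $\ell=\log(2\kappa M/(\mu\varepsilon))$. The protocol of Section III is $\varepsilon$-accurate after
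$$T=O\big(\kappa\,\ell\log^3(2\kappa)\big)$$
rounds, and its expected number of messages is
$$O\Big(\frac\Gamma\mu\,\ell\log^6(2\kappa)\Big)=\widetilde O(n\bar\kappa).$$
The constants are absolute. In particular, one may take $\Gamma=\sum_kC_k$ or $\Gamma=\sqrt n\,\Phi$.

**Corollary IV.5 (Monotone games).** Let $F$ be monotone and $L$-Lipschitz, with coordinate constants $C_k$ and a zero of norm at most $R$. Suppose these constants are known. For $0<\varepsilon\le LR$, a point with $\mathbb E\|F(\hat z)\|^2\le\varepsilon^2$ can be found in $\widetilde O(LR/\varepsilon)$ rounds with $\widetilde O(n+R\sum_kC_k/\varepsilon)$ expected messages.

No other encoding of the messages does substantially better.

**Theorem IV.6 (Lower bound).** There is an absolute constant $c>0$ with the following property. Suppose the players form two groups that own $n/2$ coordinates each. Let $\bar\kappa\ge288$, $L=\bar\kappa\mu$, and $\omega_k=1/(L\sqrt n)$, so that $\Gamma=n\bar\kappa\mu$. Consider a first-order protocol with $T$ rounds that is $\varepsilon$-accurate on every game satisfying Assumption II.1, where
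$$1\le T\le\frac{c\,n}{(\bar\kappa\log n)^2},\qquad \varepsilon\le\frac{c\,M}{\mu\bar\kappa^2}.$$
On some such game, its expected number of messages is at least $c\,n\bar\kappa/\log n$.

Increasing $L$ with $\omega$ fixed only enlarges the class of games. At inverse-polynomial accuracy in the stated range, the two theorems therefore match up to logarithmic factors whenever
$$288\le\bar\kappa\le\kappa\qquad\text{and}\qquad \kappa\bar\kappa^2\le n/\operatorname{polylog}n.$$
This includes constant $\bar\kappa$ with $\kappa=\sqrt n$.

## V. Illustrative Example

Consider a regularized min–max problem with a linear learner $x$ and a linear critic $y$, of total dimension $n$:
$$\min_x\max_y\ \frac\mu2\|x\|^2-\frac\mu2\|y\|^2+\frac1N\sum_{j=1}^N\psi_j\big(\langle a_j,x\rangle,\langle b_j,y\rangle\big).$$
The features $a_j,b_j$ have norm at most one. Each $\psi_j$ is convex–concave with a $1$-Lipschitz gradient, and $N$ is arbitrary.

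Each sample contributes a Jacobian of rank at most two and operator norm at most one. Hence $\|\nabla F\|_{\rm F}\le\mu\sqrt n+\sqrt2$, and Theorem IV.4 gives $\widetilde O(n+\sqrt n/\mu)$ messages.

When the features share a common direction, both $L$ and the cross-player Lipschitz constant can be of order one. The bounds for methods that synchronize the full action are then $\widetilde O(n/\mu)$ numbers. At $\mu=n^{-1/2}$, this is $\widetilde O(n^{3/2})$, against $\widetilde O(n)$ here. The comparison is asymptotic. Our constants are large, and we make no empirical claim.

## VI. Conclusion

The communication needed to solve an unconstrained monotone game is governed by its average coordinate condition number. Randomized triggering, smoothing, and multiscale damping attain this cost while keeping the round complexity of extragradient, up to logarithmic factors. In high dimension, no first-order protocol with a comparable number of rounds does substantially better.

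Three questions remain. First, our upper bound does not cover constraints or nonsmooth private terms, and $\Gamma$ includes each player's own curvature. Second, our lower bound does not cover players that know their entire cost function in advance. Third, the logarithmic gap between the two bounds is probably not necessary.

## Appendix

### A. Proof of Lemma IV.1

We begin in one dimension. Let $X$ have mean zero with $|X|\le1$, let $\gamma=\mathcal N(0,1)$, and let $\pi=\operatorname{Law}(X)*\gamma$. Then $\frac{d\pi}{d\gamma}(y)=\mathbb Ee^{Xy-X^2/2}$. For an independent copy $X'$ of $X$,
$$\mathrm{KL}(\pi\|\gamma)\le\chi^2(\pi\|\gamma)=\mathbb Ee^{XX'}-1\le(\mathbb EX^2)^2,$$
because $e^s\le1+s+s^2$ for $|s|\le1$. Talagrand's inequality [22] states that $W_2^2(\pi,\gamma)\le2\,\mathrm{KL}(\pi\|\gamma)$. Hence
$$W_2(\pi,\gamma)\le\sqrt2\,\mathbb EX^2. \tag{7}$$
This distance is attained by the increasing map that transports $\pi$ to $\gamma$.

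Put $X_r=S_{r+1}^{-1}(\hat u_r-u_r)$. By (4), given $\mathcal H_r$, its coordinates are independent, centered, and bounded by $\theta$. Their variances are at most $\theta|u_{r,k}|/(S_{r+1})_{kk}$.

We construct Gaussian vectors backward in time. Let $\zeta_t$ be standard Gaussian and independent of the protocol. Suppose $\zeta_{r+1}$ is standard Gaussian and independent of $\mathcal H_{r+1}$. Since $X_r$ is $\mathcal H_{r+1}$-measurable, the law of $X_r+\zeta_{r+1}$ given $\mathcal H_r$ is a product of laws of the form $\pi$. Apply the corresponding increasing maps coordinatewise, and call the result $\zeta_r$.

Given $\mathcal H_r$, the vector $\zeta_r$ is standard Gaussian, so it is independent of $\mathcal H_r$. By (7),
$$\|S_{r+1}(X_r+\zeta_{r+1}-\zeta_r)\|_2\le\sqrt2\,\theta\|u_r\|_2.$$
For $s\ge0$, the derivative of $e^{-\alpha s}-e^{-2\alpha s}$ has magnitude at most $\alpha e^{-\alpha s}$. Proposition III.1(c) then gives
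$$\|(S_{r+1}-S_r)\zeta_r\|_2\le\alpha Mq^r/\mu\le\nu_r.$$
Finally,
$$(z_{r+1}+S_{r+1}\zeta_{r+1})-(z_r+S_r\zeta_r)-u_r=S_{r+1}(X_r+\zeta_{r+1}-\zeta_r)+(S_{r+1}-S_r)\zeta_r,$$
and the right side has $\|\cdot\|_2$-norm at most $2\theta\beta_r$. Sum over $r=\tau,\dots,t-1$, and take $\zeta=\zeta_t$ and $\zeta'=\zeta_\tau$. ∎

### B. Proof of Lemma IV.2

The Gaussian Poincaré inequality [23], summed over components, states that a Lipschitz map $\phi$ and a standard Gaussian vector $\zeta$ satisfy
$$\mathbb E\|\phi(\zeta)-\mathbb E\phi(\zeta)\|^2\le\mathbb E\|\nabla\phi(\zeta)\|_{\rm F}^2.$$
By Assumption II.1(iii), $\eta F(z+S_t\zeta)$ therefore has total variance at most $\nu_t^2$ for each fixed $z$. If $\zeta$ is independent of $\mathcal H_t$, then $g_t$ and $\eta F(z_t+S_t\zeta)$ are independent and identically distributed given $z_t$. Thus
$$\|g_t-\eta F(z_t+S_t\zeta)\|_2\le\sqrt2\,\nu_t. \tag{8}$$

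Apply Lemma IV.1 with $\tau=\max\{t-h,0\}$. Set
$$y=z_t+S_t\zeta,\qquad y'=z_\tau+S_\tau\zeta',\qquad \Delta=\eta\big(F(y)-F(y')\big).$$
Then $y-y'=d_t+U$, where $\|d_t\|_2\le B_t$ and $\|U\|_2\le2\theta B_t$.

If $t\ge h$, then (8) gives $\|g_{t-h}-\eta F(y')\|_2\le\sqrt2\,\nu_\tau$. If $t<h$, the same bound holds because $g_{t-h}=0$, $y'=0$, and $\|F(0)\|\le M$. Since $\nu_\tau\le1.2\,\nu_t$ by (1),
$$\|e_t-\Delta\|_2\le4\nu_t\le4\theta A_t.$$
The definition of $\beta$ gives $\|e_t\|_2\le A_t$, so $\|\Delta\|_2\le2A_t$.

Strong monotonicity holds pointwise and gives $\langle\Delta,d_t+U\rangle\ge a\|d_t+U\|^2$. Therefore
$$\begin{aligned}
\mathbb E\langle e_t,d_t\rangle
&\ge a\|d_t+U\|_2^2-\|\Delta\|_2\|U\|_2-\|e_t-\Delta\|_2\|d_t\|_2\\
&\ge a\|d_t\|_2^2-4a\theta B_t^2-8\theta A_tB_t.
\end{aligned}$$
Since $a\le1/h$, this proves (5). Lipschitz continuity gives $\|\Delta\|_2\le\theta\|d_t+U\|_2\le2\theta B_t$, which proves (6). ∎

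### C. Proof of Lemma IV.3

For a sequence $X$ that vanishes at negative times, write
$$\|X\|_{[T]}^2=\sum_{t=0}^Tq^{-2t}\|X_t\|_2^2,$$
and let $N=\|\beta\|_{[T]}$. Delaying a sequence by $j\le m$ steps increases this norm by a factor of at most $q^{-j}\le1.2$. In the notation of Lemma IV.2,
$$\|A\|_{[T]}\le2.2N,\qquad \|B\|_{[T]}\le1.2hN. \tag{9}$$

*Step 1: a single lag.* Fix $h\in\mathcal J$. The recursion for $w$ is linear and time-invariant. Hence $d=D_hw$ satisfies
$$d_{t+1}-d_t=-e_t-\frac1\Lambda\sum_{j\in\mathcal J}\frac{d_t-d_{t-j}}j,$$
with $d_t=0$ for $t\le0$. Let $Q_t=\sum_{j\in\mathcal J}\|d_t-d_{t-j}\|_2^2/j$. Cauchy–Schwarz and $\sum_{j\in\mathcal J}1/j\le2$ give
$$\|d_{t+1}-d_t\|_2^2\le2\|e_t\|_2^2+\frac{4Q_t}{\Lambda^2}\le2\|e_t\|_2^2+\frac{Q_t}{2\Lambda}.$$
Expand $\|d_{t+1}\|_2^2$ using
$$2\langle d_t-d_{t-j},d_t\rangle=\|d_t\|^2-\|d_{t-j}\|^2+\|d_t-d_{t-j}\|^2.$$
Then apply (5), together with the consequence $\|e_t\|_2^2\le A_t(2\theta B_t+4\theta A_t)$ of (6). The result is
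$$\begin{aligned}
&\big(\|d_{t+1}\|_2^2-\|d_t\|_2^2\big)+\frac1\Lambda\sum_{j\in\mathcal J}\frac{\|d_t\|_2^2-\|d_{t-j}\|_2^2}{j}+\frac{Q_t}{2\Lambda}+2a\|d_t\|_2^2\\
&\qquad\le\theta\big(8B_t^2/h+20A_tB_t+8A_t^2\big).
\end{aligned}$$
Multiply by $q^{-2t}$ and sum over $0\le t\le T$.

- The first term contributes at least $-(1-q^2)\|d\|_{[T]}^2\ge-2\alpha\|d\|_{[T]}^2$.
- The second contributes at least $-4\alpha\|d\|_{[T]}^2$, since $q^{-2j}-1\le4\alpha j$ and $|\mathcal J|\le\Lambda$.
- By (9) and Cauchy–Schwarz, the right side sums to at most $128\,\theta hN^2$.

Using $6\alpha=a$ and keeping only $j=h$ in $Q_t$, we obtain
$$\frac{\|D_h^2w\|_{[T]}^2}{2\Lambda h}+a\|D_hw\|_{[T]}^2\le128\,\theta hN^2.$$
Together with $2am>1$, this yields
$$\frac{\|D_h^2w\|_{[T]}}{h}\le16\sqrt{\Lambda\theta}\,N\quad(h\in\mathcal J),\qquad \frac{\|D_mw\|_{[T]}}m\le16\sqrt\theta\,N. \tag{10}$$

*Step 2: combining the lags.* The difference operators satisfy
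$$\frac{D_h}h=\frac{D_{2h}}{2h}+\frac{D_h^2}{2h}.$$
Iterating this identity up to lag $m$ and using (10), we get, for every $h\in\mathcal J$,
$$\frac{\|D_hw\|_{[T]}}h\le\Big(8(|\mathcal J|-1)\sqrt{\Lambda\theta}+16\sqrt\theta\Big)N\le8\Lambda^{3/2}\sqrt\theta\,N=\frac N{16}. \tag{11}$$

*Step 3: closing the estimate.* By (2) and (3),
$$g_t=(D_1g)_t-(D_1w)_t-\frac1\Lambda\sum_{j\in\mathcal J}\frac{(D_jw)_{t-1}}j.$$
Inequalities (6) and (9) with $h=1$ give $\|D_1g\|_{[T]}\le12\theta N$. Using (11),
$$\|g\|_{[T]}\le12\theta N+\frac{2.2N}{16}\le\frac N7,\qquad \|u\|_{[T]}\le\|g\|_{[T]}+\frac N{16}.$$
Therefore
$$N\le\|u\|_{[T]}+\|g\|_{[T]}+\frac{\eta M\sqrt{T+1}}\theta\le\frac N2+\frac{\eta M\sqrt{T+1}}\theta.$$
Since $N$ is finite, the claim follows. ∎

### D. Proofs of Theorem IV.4 and Corollary IV.5

*Accuracy.* Let $\zeta$ be a fresh standard Gaussian vector. Jensen's inequality, strong monotonicity, (8), and Lemma IV.3 give
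$$\|z_T-x^\star\|_2\le\|z_T+S_T\zeta-x^\star\|_2\le\frac{\|F(z_T+S_T\zeta)\|_2}\mu\le\frac{\beta_T}{\eta\mu}\le\frac{2M\sqrt{T+1}}{\theta\mu}e^{-\alpha T}.$$
Since $\alpha(T+1)\le e^{\alpha T}$, this is at most $\varepsilon$ for
$$T=\Big\lceil\frac2\alpha\ln\frac{2M}{\theta\mu\varepsilon\sqrt\alpha}\Big\rceil=O(\kappa\Lambda^3\ell).$$

*Messages.* By Cauchy–Schwarz, the expected number of messages in round $t$ is
$$\sum_k\frac{\mathbb E|u_{t,k}|}{\delta_{t,k}}\le\frac{\Gamma\|u_t\|_2}{\theta Mq^{t+1}(1-q^{t+1})}\le\frac{\Gamma}{\theta Mq}\,q^{-t}\beta_t\Big(1+\frac1{\alpha(t+1)}\Big).$$
Lemma IV.3 and Cauchy–Schwarz give $\sum_{r=0}^tq^{-r}\beta_r\le2(t+1)\eta M/\theta$ for every $t$. The factor in parentheses decreases in $t$, so summation by parts bounds the total by
$$\frac{2\Gamma\eta}{\theta^2q}\Big(T+\frac{1+\ln T}\alpha\Big)=\frac{12\Gamma}{\mu\theta^2q}\,(\alpha T+1+\ln T)=O\Big(\frac\Gamma\mu\Lambda^6\ell\Big).$$

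*The corollary.* Set $\mu=\varepsilon/(2R)$, and let $x_\mu$ be the zero of $F+\mu I$. Let $x^\star$ be a zero of $F$ with $\|x^\star\|\le R$. Monotonicity gives $\langle x_\mu,x_\mu-x^\star\rangle\le0$. Hence $\|x_\mu\|\le R$ and $\|F(x_\mu)\|\le\varepsilon/2$. Now apply the theorem to $F+\mu I$ with $M=LR$, $\Gamma=n\mu+\sum_kC_k$, and accuracy $\varepsilon/(2L)$. ∎

### E. Proof of Theorem IV.6

Notation introduced here is local to this proof. After rescaling the operator and the variable, we may assume that $M=1$, $L=2$, and $\mu=2/\bar\kappa\le1/144$. For small $c$, the accuracy then satisfies $\varepsilon\le\mu/64$.

*The game.* Put $d=n/2$ and $\rho=1-\mu$. Let $U,V$ be independent Haar matrices in $SO(d)$, and define the isometry $W(x,y)=(Uy,Vx)$. Fix a unit vector $b=(b_0,0)$ and set
$$F(z)=z-\rho Wz-b.$$
This is the operator of the game in which the players of the two groups minimize $\frac12\|x\|^2-\langle x,\rho Uy+b_0\rangle$ and $\frac12\|y\|^2-\rho\langle y,Vx\rangle$, respectively. It satisfies Assumption II.1. Write $z^\star$ for its zero, so that $\|z^\star\|\le1/\mu$. Suppose the protocol sends at most $\mathcal B$ messages in expectation on each of these games.

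List $b$, followed by the two halves of each of $p_0,\dots,p_{T-1},\hat z$, padded with zeros. Apply Gram–Schmidt. If a vector is dependent on earlier ones, use a fixed rule to substitute a new orthogonal unit vector in the same half. This gives orthonormal vectors $v_1=b,v_2,\dots,v_s$, where $s=2T+3\le d/2$, each supported in one half.

Define the $s\times s$ matrix $H$ by $H_{lj}=\langle v_l,Wv_j\rangle$. It satisfies $\|H\|_{\rm op}\le1$. Let $\mathsf L(\cdot)$ denote the strictly lower triangular part, and put $\sigma=10\sqrt{s/d}$.

In Steps 1 and 2, condition on all of the protocol's randomness. Then $v_j$ is determined by $Wv_1,\dots,Wv_{j-1}$, and the entire list is determined by the transcript.

*Step 1: $H$ is almost triangular.* By Haar invariance, given $Wv_1,\dots,Wv_{j-1}$, the vector $Wv_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For any $v$ determined by this history with $\|v\|\le1$, the conditional expectation of $e^{\lambda\langle v,Wv_j\rangle}$ is therefore at most $e^{\lambda^2/d}$.

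For fixed unit vectors $x,y\in\mathbb R^s$,
$$x^\top(H-\mathsf L(H))y=\sum_jy_j\Big\langle\sum_{l\le j}x_lv_l,\,Wv_j\Big\rangle.$$
A Chernoff bound shows that this exceeds $\sigma/2$ with probability at most $e^{-d\sigma^2/16}$. Take a union bound over two $\frac14$-nets of the unit sphere, each of size at most $9^s$. With probability at least $1-81^se^{-6.25s}\ge0.99$,
$$\|H-\mathsf L(H)\|_{\rm op}\le\sigma. \tag{12}$$

*Step 2: short transcripts limit the large part of $H$.* For a *fixed* list $(v_j)$, the argument of Step 1 applies to the whole matrix. It gives $\|H\|_{\rm op}\le\sigma$ with probability at least $0.99$. For that list, let $\phi(U,V)$ be the Frobenius distance from $H$ to the operator-norm ball of radius $\sigma$. This function is $1$-Lipschitz in the Frobenius metric.

By [24, Thm. 5.17], every $1$-Lipschitz function of independent Haar matrices in $SO(d)$ satisfies
$$\mathbb P\big(\pm(\phi-\mathbb E\phi)\ge r\big)\le e^{-(d-2)r^2/24}.$$
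Since $\phi=0$ with probability at least $0.99$, the lower tail gives $\mathbb E\phi=O(d^{-1/2})$.

Each message is specified by its round, sender, and content. There are therefore at most $(4n^2T+1)^{4\mathcal B}$ transcripts with at most $4\mathcal B$ messages. Take a union bound over the corresponding lists. With probability at least $0.9$, either more than $4\mathcal B$ messages are sent, or
$$H=H_1+H_2,\qquad \|H_2\|_{\rm op}\le\sigma,\qquad \|H_1\|_{\rm F}^2\le R:=\frac{C(1+\mathcal B\log n)}n, \tag{13}$$
where $C$ is an absolute constant.

By Markov's inequality, at most $4\mathcal B$ messages are sent with probability at least $3/4$. Likewise, $\|\hat z-z^\star\|\le2\varepsilon$ with probability at least $3/4$. Hence some outcome satisfies (12), (13), and $\|\hat z-z^\star\|\le\mu/32$. Fix this outcome.

Let $Z=\mathsf L(H_1)$, so that $\|Z\|_{\rm F}^2\le R$. Splitting the indices dyadically writes $\mathsf L(H_2)$ as a sum of $\lceil\log_2s\rceil$ matrices. Each consists of submatrices of $H_2$ on disjoint rows and columns, so each has operator norm at most $\sigma$. By the bound on $T$, for small $c$,
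$$\|H-Z\|_{\rm op}\le(2+\log_2s)\,\sigma\le\mu/16.$$
In particular, $\|\rho Z\|_{\rm op}\le1$.

*Step 3: the output has large norm.* Let $y\in\mathbb R^s$ hold the coordinates of $\hat z$ in the basis $(v_j)$, so that $\|y\|=\|\hat z\|$. Let $\mathbf e_1$ be the first standard basis vector. Projecting $F(\hat z)$ onto this basis and using $\|F(\hat z)\|\le\mu/16$ gives
$$y=\mathbf e_1+\rho Zy+r,\qquad \|r\|\le\frac\mu{16}(1+\|y\|)\le\frac18. \tag{14}$$
The first row of $Z$ vanishes. Thus $\langle b,\hat z\rangle\ge7/8$, and so $\langle b,z^\star\rangle\ge3/4$. Since $z^\star-b=\rho Wz^\star$ and $W$ is an isometry,
$$(1-\rho^2)\|z^\star\|^2=2\langle b,z^\star\rangle-1\ge\tfrac12.$$
It follows that $\|z^\star\|\ge1/(2\sqrt\mu)$ and $\|y\|\ge1/(3\sqrt\mu)\ge1$. By (14), $\|r\|\le\mu\|y\|/8$.

*Step 4: a large norm requires many messages.* The range of $Z$ is orthogonal to $\mathbf e_1$. Hence the vectors $y^{(j)}=\sum_{i<j}(\rho Z)^i\mathbf e_1$ satisfy
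$$\|y^{(j+1)}\|^2=1+\|\rho Zy^{(j)}\|^2\le1+\|y^{(j)}\|^2,$$
so $\|y^{(j)}\|\le\sqrt j$. Take $j=\lfloor1/(144\mu)\rfloor\ge\bar\kappa/576$. Iterating (14) $j$ times gives
$$\|y\|\le\sqrt j+j\|r\|+\|Z^j\|_{\rm op}\|y\|\le\Big(\frac14+\frac14+\|Z^j\|_{\rm op}\Big)\|y\|.$$
Thus $\|Z^j\|_{\rm op}\ge1/2$.

On the other hand, $\|Z^j\|_{\rm op}^2\le R^j/j!$ [21]. To verify this, let $\varrho_l$ be the squared norm of row $l$ of $Z$. For a unit vector $x$, let $E_j(l)$ be the squared norm of the first $l$ entries of $Z^jx$. Strict triangularity and Cauchy–Schwarz give
$$E_0(l)\le1,\qquad E_j(l)\le\sum_{i\le l}\varrho_iE_{j-1}(i-1).$$
By induction, $E_j(s)$ is at most the $j$-th elementary symmetric polynomial in the $\varrho_l$. This polynomial is at most $R^j/j!$.

Consequently $1/4\le(eR/j)^j$, so $R\ge j/(4e)=\Omega(\bar\kappa)$. By (13), $1+\mathcal B\log n=\Omega(n\bar\kappa)$. The hypothesis on $T$ forces $n\ge1/c$. For small $c$, we conclude that $\mathcal B\ge c\,n\bar\kappa/\log n$. ∎
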